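# What many small heterogeneous datasets identify in discrete acyclic models with latent and selection variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for learning causal structure from multiple datasets with overlapping variables allow each dataset its own parameters, and return the graphs that entail the same conditional independences within each dataset. We determine what can be identified when the number of datasets grows but each holds only $m$ observations. We consider acyclic graphs with arbitrary latent and selection variables, discrete variables with no bound on the number of states, and parameters drawn afresh for each dataset from unknown densities. We prove that two graphs can generate the same distribution of datasets if and only if, in every recorded margin, they allow the same log-linear interactions of order at most $\log_2 m$. An explicit test separates graphs that differ in this way, for all state spaces. Graphs that agree admit identical data distributions once the state spaces are large enough. Thus no two graphs can always be told apart when $m\le 3$, and for $4\le m\le 7$ the identifiable class is exactly that of Tillman and Spirtes [2011]. Given enough variables per dataset, each doubling of $m$ identifies strictly more. Without selection variables the hierarchy stops at $m=4$, although latent variables impose further equalities and inequalities.

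## 1 INTRODUCTION

Data on a causal system often arrive as many small studies. Each subject, clinic or school supplies a few observations on some of the variables. The causal graph may be the same throughout while its parameters vary, so the observations cannot be treated as one sample.

Tillman and Spirtes [2011], building on Tillman *et al.* [2009], introduced the Integration of Overlapping Datasets (IOD) algorithm for datasets that share a graph but differ in variables and parameters. It combines conditional independence tests across datasets and allows latent and selection variables. Its target is the class of structures that agree with the true one on every conditional independence among jointly recorded variables. Later work improves the combination of evidence [Hahn *et al.*, 2026], or narrows the class using functional assumptions [Dhir and Lee, 2020; Huang *et al.*, 2020] or background knowledge [Bang and Didelez, 2025].

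This leaves open whether the class reflects a limit of the data or only of the method. With no latent or selection variables and one complete dataset, Markov equivalence is the right limit [Meek, 1995]. Latent variables, however, impose further equalities [Verma and Pearl, 1991; Evans, 2018] and inequalities [Pearl, 1995], and selection can generate any hierarchical log-linear model [Lauritzen, 1999]. Carey *et al.* [2025] characterize when graphs with both kinds of variable are equivalent under arbitrary interventions. For passive observation they give sufficient conditions.

Results on grouped data need assumptions that IOD does not make. Guo *et al.* [2023] identify a graph from two observations per environment when there are no latent confounders and the mechanisms vary independently. Vandermeulen and Scott [2019] identify a mixture from grouped samples when the number of components is bounded. Liu and Chen [2026] recover a Markov equivalence class from batches of marginal tables that all come from one distribution.

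We settle the question for discrete variables with unrestricted state spaces, when the datasets have a fixed size $m$ and their parameters follow unknown densities. The identifiable features of the graph are exactly those determined by its marginal interactions of order at most $\lfloor\log_2 m\rfloor$.

| Observations per dataset | Selection variables allowed | No selection variables |
|---|---|---|
| $m\le 3$ | no nonconstant feature | no nonconstant feature |
| $4\le m\le 7$ | the IOD class | the IOD class |
| $2^r\le m<2^{r+1}$, $r\ge 3$ | interactions up to order $r$ | the IOD class |

The main difficulty is to show that nothing else is identifiable. Two models that satisfy the same equations could still lie on opposite sides of an inequality, and this must be excluded for every pair of equivalent graphs.

Section 2 defines the sampling model. Section 3 introduces the graphical equivalence relation, and section 4 gives a test for it. Section 5 states the main results, section 6 gives examples, and section 7 discusses limitations. Proofs are in the appendix.

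## 2 BACKGROUND

A *causal graph* $\mathcal G$ over $\mathcal V$ is a finite directed acyclic graph whose nodes are the *observed* nodes $\mathcal V$, some *latent* nodes, and a set $\mathbf S$ of *selection* nodes. Different graphs may have different latent and selection nodes. Every node counts as its own ancestor and descendant. We write $\mathbf{An}(u)$ for the ancestors of $u$, and $\mathbf{Fa}(u)$ for its *family*, which consists of $u$ and its parents. Both extend to sets by taking unions.

Each observed or latent node has a finite state space with at least two states. Selection nodes take values in $\{0,1\}$. A *parameter* $\theta$ gives each node a strictly positive conditional probability table, so the parameters form a bounded open convex set $\Theta(\mathcal G)$. We write $\Theta_N(\mathcal G)$ when all observed and latent nodes have $N$ states. $P_\theta$ is the distribution of the observed variables given $\mathbf S=1$. A *population* is a probability density on $\Theta(\mathcal G)$.

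Fix variable sets $\mathcal V_1,\dots,\mathcal V_n$ with union $\mathcal V$, and a dataset size $m\ge1$.

**Definition 2.1** (Dataset law)**.** A dataset of *type* $i$ is generated by drawing $\theta$ from a population $\mu_i$ and then drawing $m$ independent rows from the margin of $P_\theta$ on $\mathcal V_i$. Its law is
$$\Lambda_i(\mathcal G,\mu_i)=\int (P_\theta|_{\mathcal V_i})^{\otimes m}\,\mu_i(d\theta).$$

We observe many independent datasets of each type. In the limit they reveal these $n$ laws and nothing more.

**Definition 2.2** (Indistinguishability)**.** Populations $\mu_1,\dots,\mu_n$ for $\mathcal G$ are *matched* by $\mathcal G'$ if there are populations $\mu_i'$ for $\mathcal G'$ with $\Lambda_i(\mathcal G,\mu_i)=\Lambda_i(\mathcal G',\mu'_i)$ for all $i$. The graphs are *$m$-indistinguishable* if this happens for some state spaces and populations.

A *feature* is a function from causal graphs over $\mathcal V$ to a discrete set. It is *identifiable* if some estimator equals it with probability tending to one, for every graph, all state spaces and all populations, as the number of datasets of each type grows.

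The *IOD class* of $\mathcal G$ consists of the graphs that have the same d-separations as $\mathcal G$ within each $\mathcal V_i$, always conditioning on the selection nodes. Equivalently, their maximal ancestral graphs (MAGs) over each $\mathcal V_i$ are Markov equivalent to those of $\mathcal G$ [Richardson and Spirtes, 2002].

## 3 MARGINAL INTERACTION PROPERTIES

We first describe how a margin of $P_\theta$ factorizes. The construction is the c-component factorization of Tian and Pearl [2002], applied after conditioning on selection.

**Definition 3.1** (Blocks and interactions)**.** Let $A\subseteq\mathcal V$. The nodes of $\mathbf{An}(A\cup\mathbf S)$ outside $A\cup\mathbf S$ are *hidden* for $A$. Two nodes of $\mathbf{An}(A\cup\mathbf S)$ are *linked* if their families share a hidden node. The connected components of this relation are the *blocks* of $A$. The *scope* of a block $C$ is $A\cap\mathbf{Fa}(C)$. A nonempty set $T\subseteq A$ *interacts in* $A$ if it lies in the scope of some block of $A$. Its *order* is $|T|$.

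Each hidden node appears in the tables of only one block, so
$$P(X_A=x,\ \mathbf S=1)=\prod_C q_C(x), \tag{1}$$
where $q_C$ is the product of the tables of $C$, summed over the hidden nodes of $C$. It depends on $x$ only through the scope of $C$.

**Definition 3.2** ($r$-equivalence)**.** Two causal graphs are *$r$-equivalent* if, for every $i$ and every $A\subseteq\mathcal V_i$, the same sets of size at most $r$ interact in $A$ in both graphs.

Singletons always interact, so all graphs are $r$-equivalent for $r\le1$. A pair $\{a,b\}$ interacts in $A$ exactly when the moral graph of $\mathbf{An}(A\cup\mathbf S)$ has a path from $a$ to $b$ whose interior nodes are hidden. By the moralization criterion [Lauritzen *et al.*, 1990], this means that $a$ and $b$ are d-connected given $(A\setminus\{a,b\})\cup\mathbf S$. Hence the 2-equivalence classes are the IOD classes.

The definition involves exponentially many margins. Beyond order two, only two margins per variable set need to be examined.

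**Theorem 3.1.** Let $r\ge2$. Let $U_i$ and $U_i'$ be the sets of members of $\mathcal V_i$ that are ancestors of selection nodes in $\mathcal G$ and $\mathcal G'$, respectively. Then $\mathcal G$ and $\mathcal G'$ are $r$-equivalent if and only if

(i) they are in the same IOD class, and

(ii) for each $i$ and each $A\in\{U_i,U'_i\}$, the same sets of size at most $r$ interact in $A$ in both graphs.

In particular, graphs without selection nodes that are in the same IOD class are $r$-equivalent for every $r$.

Markov equivalence of MAGs is decidable in polynomial time [Ali *et al.*, 2009]. The same is therefore true of $r$-equivalence for each fixed $r$.

## 4 ROBUST INTERACTION TESTS

Let $T\subseteq A$ be nonempty. A *$T$-cube* in $A$ is a set of $2^{|T|}$ cells obtained by allowing two states for each variable in $T$ and one state for each variable in $A\setminus T$. It splits into two *parity classes*, such that changing one variable moves a cell to the other class. For a cube $Q$, let $e_Q(\theta)$ and $o_Q(\theta)$ be the products of the marginal cell probabilities over its two classes. The logarithm of their ratio is a marginal log-linear interaction [Bergsma and Rudas, 2002].

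**Theorem 4.1.** Fix any state spaces. If $T$ does not interact in $A$, then $e_Q=o_Q$ for every $T$-cube $Q$ in $A$ and every $\theta$. If $T$ interacts in $A$, then some such cube has $e_Q\ne o_Q$ for almost every $\theta$.

The sign of $e_Q-o_Q$ may vary between datasets, so its mean can vanish. We therefore estimate its square. Canonne *et al.* [2018] use unbiased estimates of such quartic polynomials to test conditional independence. Algorithm 1 applies to any $T$ with $|T|\ge2$ and $2^{|T|}\le m$.

```
Input : T, A, and the K datasets whose variables include A
Output: true or false
h ← 2^(|T|−1);  s ← 0
foreach dataset do
    R1 ← rows 1,…,h restricted to A
    R2 ← rows h+1,…,2h restricted to A
    if R1 lists, in any order, a parity class of a T-cube Q then
        if R2 lists the same class then s ← s + 1
        if R2 lists the other class of Q then s ← s − 1
    end
end
if s > K^(3/4) then return true else return false
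```

Algorithm 1: Test Interaction

When $|T|\ge2$, a parity class determines its cube. Given $\theta$, a dataset therefore scores $+1$ with probability $(h!)^2\sum_Q(e_Q^2+o_Q^2)$ and $-1$ with probability $(h!)^2\sum_Q2e_Qo_Q$. Its mean score is
$$(h!)^2\sum_Q(e_Q-o_Q)^2. \tag{2}$$
If $T$ does not interact in $A$, the nonzero scores are independent fair signs, however the parameters vary. Replacing the last line by a binomial test thus gives exact control of the level.

## 5 INTEGRATION OF SMALL DATASETS

Throughout this section, $r=\lfloor\log_2m\rfloor$. The first theorem says that the $r$-equivalence class can be learned. The second says that no method can always refine it.

**Theorem 5.1** (correctness)**.** Fix any causal graph, state spaces and populations. Run algorithm 1 for all $i$ and all $T\subseteq A\subseteq\mathcal V_i$ with $2\le|T|\le r$. As the number of datasets of each type grows, the probability tends to one that it returns `true` exactly when $T$ interacts in $A$.

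**Theorem 5.2** (completeness)**.** Let $\mathcal G_1,\dots,\mathcal G_s$ be $r$-equivalent causal graphs. For all sufficiently large $N$ there are populations $\mu^j$ on $\Theta_N(\mathcal G_j)$, bounded above and away from zero, such that
$$\Lambda_i(\mathcal G_1,\mu^1)=\dots=\Lambda_i(\mathcal G_s,\mu^s)\qquad\text{for } 1\le i\le n.$$

**Corollary 5.1.** Two causal graphs are $m$-indistinguishable if and only if they are $r$-equivalent. A feature is identifiable from datasets of size $m$ if and only if it is constant on $r$-equivalence classes.

The equality in theorem 5.2 is exact. The populations have densities, so almost every dataset comes from a distribution faithful to its graph. Each graph also uses a single population for all $n$ types, so knowing that the types share a population does not help.

The proof has three steps. If the dataset laws could not agree, convex separation would give a polynomial inequality between the models. Making certain states rare reduces that inequality to one about a linear space of log-probabilities, which we determine explicitly. Finally, a counting argument shows that when $m<2^{r+1}$, such an inequality can distinguish two of these spaces only through interactions of order at most $r$.

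The next theorem describes how widespread the ambiguity is. Part (i) concerns every choice of populations. Parts (ii) and (iii) show that disregarding exceptional populations is worth exactly a factor of two in $m$. We use the total variation topology on populations.

**Theorem 5.3.** Let $\mathcal G$ and $\mathcal G'$ be causal graphs.

(i) Suppose they are $r$-equivalent and $\mathcal G'$ is obtained by adding edges to $\mathcal G$. For all sufficiently large $N$, every tuple of populations on $\Theta_N(\mathcal G)$ is matched by $\mathcal G'$.

(ii) Suppose they are $(r+1)$-equivalent. For all sufficiently large $N$, each graph has a nonempty open set of tuples of populations on $\Theta_N$ that are matched by the other.

(iii) Suppose they are not $(r+1)$-equivalent. Then for one of the graphs, with any state spaces, the tuples matched by the other form a nowhere dense set.

We can also let the datasets of different types share parameters. Under *linked sampling*, each unit draws one $\theta$ and supplies $m$ fresh rows for every $\mathcal V_i$, and we know which datasets belong to the same unit.

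**Theorem 5.4.** Let $\mathcal G_1,\dots,\mathcal G_s$ have no selection nodes and lie in one IOD class. For every $m$ and all sufficiently large $N$, there are populations on $\Theta_N(\mathcal G_j)$, bounded above and away from zero, under which the linked datasets of a unit have the same joint law for all $j$.

## 6 EXAMPLES

**Every doubling matters.** Take one variable set with $t\ge3$ variables. In $\mathcal G$ they have no parents, and every $t-1$ of them have a common selection child. Let $\mathcal G'$ be a complete acyclic graph with no latent or selection nodes. In $\mathcal G'$ every set interacts in every margin containing it. The same holds in $\mathcal G$, except that $\mathcal V$ does not interact in $\mathcal V$. The graphs are therefore $m$-indistinguishable exactly when $m<2^t$.

Moreover, any graph that is $t$-equivalent to $\mathcal G$ has all $t$ variables among the ancestors of selection nodes. Otherwise some variable would lie in only one scope of $\mathcal V$, as shown in case 3 of lemma 7.3. Since all pairs interact, that scope would be $\mathcal V$. For $t=3$, eight observations per dataset thus always reveal this selection bias, and seven do not.

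**A Verma constraint.** Take one variable set $\{X_1,\dots,X_4\}$. Let $\mathcal G$ be $X_1\to X_2\to X_3\to X_4$ with a latent parent of $X_2$ and $X_4$, and let $\mathcal G'$ add $X_1\to X_4$. In $\mathcal G$ the sum $\sum_{x_2}P(x_2\mid x_1)P(x_4\mid x_1,x_2,x_3)$ does not depend on $x_1$, whereas in $\mathcal G'$ it generically does [Verma and Pearl, 1991]. One growing dataset detects this. The graphs are in the same IOD class, so theorems 3.1 and 5.3(i) apply. For any fixed $m$ and large $N$, no population for $\mathcal G$ lets us exclude the extra edge.

**Linked sampling with selection.** Theorem 5.4 fails if selection nodes are allowed, even for graphs that are $r$-equivalent for every $r$. Take parentless variables $a,b,c,d$ and variable sets $\{a,b,c\}$ and $\{a,b,d\}$. In $\mathcal G$ the pairs $ab,bc,cd,da$ have selection children. In $\mathcal G'$ the pairs $ab,ac,bc,ad,bd$ do. In both graphs, all recorded pairs interact in every recorded margin containing them, and neither triple interacts.

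In $\mathcal G$ the odds ratio of $a$ and $b$ is the same given $c$ as given $d$, since only the factor for $ab$ involves both. In $\mathcal G'$, summing out $d$ or $c$ contributes a second such factor, and the two odds ratios almost always differ. After clearing denominators, the squared difference has degree four in each margin. Four linked rows of each type therefore separate the graphs.

## 7 CONCLUSION

For discrete acyclic models with unrestricted state spaces and unknown parameter densities, datasets of size $m$ identify exactly the marginal interactions of order at most $\log_2m$. The class of Tillman and Spirtes [2011] is thus the limit of identification for $4\le m\le7$, and for every fixed $m\ge4$ when selection is absent. With selection it is the first nontrivial level of a strict hierarchy.

These are identification results. Algorithm 1 may need very many datasets, because nonzero scores can be rare, and we have not sought optimal rates. We also give no explicit bound on $N$ in theorem 5.2. Some lower bound is necessary, since on a fixed state space a Verma constraint is a polynomial equation, whose square can be estimated once $m$ is large enough. The classification for fixed small state spaces remains open, as does that for linked sampling with selection.

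## APPENDIX - SUPPLEMENTARY MATERIAL

### Proofs

Theorems 3.1 and 5.2 both rest on a linear space attached to each graph, which we construct first.

Fix $k\ge2$ and let $\Omega=(\{1,\dots,k\}\cup\{\circ\})^{\mathcal V}$, where $\circ$ means "unspecified". The *support* of $x\in\Omega$ is $\{v:x_v\neq\circ\}$. The point with empty support is also written $\circ$. A *marked model* of $\mathcal G$ is a Bayesian network on $\mathcal G$ with finite state spaces in which each observed node has *marked* states $1,\dots,k$ and possibly others. Its *profile* is
$$p(x)=P(X_v=x_v\text{ for all }v\in\operatorname{supp}x\mid\mathbf S=1),\qquad x\in\Omega.$$
We allow zeros in its tables, but require $P(\mathbf S=1)>0$ and $p(x)>0$ for all $x$.

Let $C$ be a block of some set $A$, with hidden nodes $H\subseteq C$ and scope $Z$. A hidden node in $\mathbf{Fa}(u)$ is linked to $u$, so $Z=\mathbf{Fa}(C)\setminus(H\cup\mathbf S)$. Every hidden node has a child in $\mathbf{An}(A\cup\mathbf S)$, to which it is linked. Hence every node of $H$ has a directed path through $H$ to a node of $C\setminus H$. The set $C\setminus H$ is therefore nonempty, and it lies in $Z\cup\mathbf S$.

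A *labelled block* is a triple $b=(C,H,y)$ with $y\in\{1,\dots,k\}^Z$. It is *active* in $x$ if $x_Z=y$ and $\operatorname{supp}x$ avoids $H$. It *occurs* in $x$ if, in addition, $C$ is a block of $\operatorname{supp}x$. Let $\gamma_b$ and $\chi_b$ be the indicator functions on $\Omega$ of being active and of occurring. Define
$$L_{\mathcal G}=\operatorname{span}\big(\{1\}\cup\{\chi_b\}_b\big).$$

**Lemma 7.1.** (i) The profile $p$ of any marked model satisfies $\log p\in L_{\mathcal G}$.

(ii) $L_{\mathcal G}$ is also spanned by $1$ and the functions $\gamma_b$.

(iii) Each $\chi_b$ is the indicator of a set defined by prescribing the values of some coordinates.

*Proof.* In (1), the factor $q_C(x)$ depends only on the labelled block. This gives (i).

Suppose $b$ is active in $x$. Then $C\setminus H\subseteq\operatorname{supp}x\cup\mathbf S$, so all of $H$ is hidden for $\operatorname{supp}x$. The links within $C$ persist, and $C$ lies in one block of $\operatorname{supp}x$.

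Write $b\le b'$ if $C\subseteq C'$, $H\subseteq H'$, $Z\subseteq Z'$ and $y'_Z=y$. We have shown that if $b$ is active in $x$, then exactly one $b'\ge b$ occurs in $x$. Conversely, if some $b'\ge b$ occurs, then $b$ is active. Thus $\gamma_b=\sum_{b'\ge b}\chi_{b'}$, and Möbius inversion gives (ii).

An active $b$ occurs in $x$ exactly when no child of $H$ outside $C$ is an ancestor of $\operatorname{supp}x\cup\mathbf S$. No such child is an ancestor of $\mathbf S$, because $b$ occurs somewhere. The extra condition is thus that $x_v=\circ$ for all observed descendants $v$ of these children. This proves (iii). □

Next we show that every element of $L_{\mathcal G}$ arises as a limit when the marked states are made rare. The unmarked states carry information down the graph. Related constructions with shared latent variables underlie the tangent space calculation of Evans [2018].

**Lemma 7.2.** Choose weights $\omega(v,j)>0$, and put $\omega(x)=\sum_{v\in\operatorname{supp}x}\omega(v,x_v)$. For every $\ell\in L_{\mathcal G}$ there are marked models of $\mathcal G$, for all small $\varepsilon>0$, whose profiles satisfy
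$$\varepsilon^{-\omega(x)}p_\varepsilon(x)\longrightarrow e^{\ell(x)-\ell(\circ)}\qquad\text{as }\varepsilon\to0,\text{ for all }x\in\Omega.$$

*Proof.* By lemma 7.1(ii), $\ell$ is a constant plus a finite sum of terms $t\gamma_b$. After splitting terms we may assume $|e^t-1|<1$ for each.

*Signs.* Consider one term, with $b=(C,H,y)$, and put $D=C\setminus H$. For $v\in D$, let $H_v$ be the set of nodes of $H$ that have a directed path to $v$ with all nodes except $v$ in $H$. These sets cover $H$. Join $v,v'\in D$ when $H_v\cap H_{v'}\ne\varnothing$.

This graph on $D$ is connected. To see this, put $D_u=\{u\}$ for $u\in D$ and $D_u=\{v:u\in H_v\}$ for $u\in H$. Each $D_u$ is a nonempty clique. If $u$ and $u'$ are linked through $h$, then $D_u\cup D_{u'}\subseteq D_h$. Connectedness now follows from that of $C$.

Choose a spanning tree. For each tree edge $e=\{v,v'\}$, assign a sign variable $\sigma_e$ to a node of $H_v\cap H_{v'}$. Choose $c_v\in(-1,1)$ with $\prod_{v\in D}c_v=e^t-1$. Do this for every term, using separate signs.

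*States.* Define the state spaces in topological order. A *record* for a node lists values of its assigned signs and a state of each of its parents. The states of a latent node are its records. The states of an observed node are its records and the marked states. The *copying table* of a node draws its signs independently and uniformly from $\{\pm1\}$ and records its parents' states.

*Tables.* For a given term, say that $v\in D$ *fires* if all nodes of $H_v$ are in record states, and each observed node of $\mathbf{Fa}(H_v\cup\{v\})\setminus H$ is in the marked state specified by $y$. We evaluate this by recursively unpacking the records of the parents of $v$. It is thus a function of the parents' states and, if $v$ is observed, of the state of $v$. When $v$ fires, the same unpacking reveals the signs assigned to $H_v$.

The term contributes to $v$ the factor $1+c_v\prod_{e\ni v}\sigma_e$ if $v$ fires, and $1$ otherwise. Let $\rho_v>0$ be the product of the factors contributed to $v$ by all terms.

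Latent nodes use their copying tables. An observed node $v$ takes marked state $j$ with probability $\varepsilon^{\omega(v,j)}\rho_v$, with $\rho_v$ evaluated at that state, and otherwise uses its copying table. A selection node $v$ equals 1 with probability $\kappa\rho_v$, for a fixed small $\kappa>0$.

*The limit.* Let $x$ have support $A$. As $\varepsilon\to0$, the tables of all nodes outside $A\cup\mathbf S$ tend to their copying tables. Hence
$$\varepsilon^{-\omega(x)}\kappa^{-|\mathbf S|}P(X_A=x_A,\mathbf S=1)\longrightarrow E_x\prod_{v\in A\cup\mathbf S}\rho_v .$$
Under $E_x$, the nodes of $A$ are held at $x_A$, the selection nodes are held at 1, and all other nodes copy. Which nodes fire is then determined by $x$. The terms use independent signs, so the expectation factorizes over them.

For one term, expand the product over the firing nodes. A subset of $D$ contributes only if no tree edge has exactly one end in it, so the subset must be $\varnothing$ or $D$. All of $D$ fires exactly when $b$ is active in $x$. The term therefore contributes $1+(e^t-1)\gamma_b(x)=e^{t\gamma_b(x)}$. Dividing by the same limit for $x=\circ$ proves the lemma. □

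We can now describe $L_{\mathcal G}$ by equations. Write $x^{-a}$ for $x$ with coordinate $a$ replaced by $\circ$. A function *on* $A$ means its restriction to the points with support exactly $A$. We say that $\Delta_T\ell=0$ on $A$ if $\ell$ has equal sums over the two parity classes of every $T$-cube of such points.

On each $A$, a member of $L_{\mathcal G}$ is a constant plus a sum of functions of the scopes. It therefore satisfies $\Delta_T\ell=0$ whenever $T$ does not interact in $A$. Conversely, these equations force such a sum, by the expansion
$$\ell(x)=\sum_{T\subseteq A}\ \sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,\ell(x_{T'},1_{A\setminus T'}).$$
Here each inner sum with $T\ne\varnothing$ is zero or an alternating sum over a $T$-cube.

**Lemma 7.3.** Let $\mathcal A$ be a family of subsets of $\mathcal V$ that is closed under taking subsets and contains $U=\mathbf{An}(\mathbf S)\cap\bigcup\mathcal A$. A function $\ell$ on the points with support in $\mathcal A$ extends to a member of $L_{\mathcal G}$ if and only if

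(a) $\ell(x)-\ell(x^{-a})-\ell(x^{-b})+\ell(x^{-a-b})=0$ whenever $x$ has support $A\in\mathcal A$ and $\{a,b\}\subseteq A$ does not interact in $A$, and

(b) $\Delta_T\ell=0$ on $U$ whenever the nonempty set $T\subseteq U$ does not interact in $U$.

*Proof.* We have just seen that (b) is necessary. The logarithm of a profile satisfies (a) by d-separation. So do constants and $\omega$. Hence every member of $L_{\mathcal G}$ satisfies (a), by lemma 7.2.

For sufficiency, list the subsets of $U$ by decreasing size, followed by the other members of $\mathcal A$ by increasing size. Suppose $\ell$ satisfies (a) and (b) and vanishes on all sets listed before $A$. We find a member of $L_{\mathcal G}$ that agrees with $\ell$ on $A$ and vanishes on the earlier sets. Subtracting it and continuing proves the lemma. Note that for a block $(C,H)$ of $A$ with scope $Z$, the function $\gamma_{(C,H,y)}$ equals the indicator of $x_Z=y$ on $A$.

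*Case 1: $A=U$.* By (b), $\ell$ on $U$ is a constant plus a sum of functions of the scopes. There are no earlier sets.

*Case 2: $A\subsetneq U$.* Choose $h\in U\setminus A$, and let $(C,H)$ be the block of $A$ containing $h$, with scope $Z$. For $A\subseteq A'\subseteq U$ we have $\mathbf{An}(A'\cup\mathbf S)=\mathbf{An}(\mathbf S)$, so the blocks of $A'$ refine those of $A$. Any block of $A'$ with $h$ in its scope lies inside $C$.

If $a\in A\setminus Z$, then $\{a,h\}$ does not interact in $A\cup\{h\}$. Since $\ell$ vanishes on $A\cup\{h\}$, equation (a) shows that $\ell$ on $A$ does not depend on $x_a$. So $\ell$ on $A$ is a function of $x_Z$.

Suppose some $h'\in U\setminus A$ lies outside $H$. Then $\{h,h'\}$ does not interact in $A\cup\{h,h'\}$. Three of the terms in (a) belong to earlier sets, so $\ell=0$ on $A$.

Otherwise $U\setminus A\subseteq H$. Every earlier set then meets $H$, so the functions $\gamma_{(C,H,y)}$ vanish on the earlier sets. A combination of them agrees with $\ell$ on $A$.

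*Case 3: $A\not\subseteq U$.* Choose $v\in A\setminus U$ with no other descendant in $A\setminus U$. It has no descendant in $U\cup\mathbf S$, so it has no child in $\mathbf{An}(A\cup\mathbf S)$. Thus $v$ lies in the scope $Z$ of only one block $(C,H)$ of $A$.

If some $a\in A$ is outside $Z$, then $\{a,v\}$ does not interact in $A$. All proper subsets of $A$ are earlier, so (a) gives $\ell=0$ on $A$.

If $Z=A$, the functions $\gamma_{(C,H,y)}$ span all functions on $A$. They vanish on the earlier sets, none of which contains $A$. □

For $W\subseteq\mathcal V$, let $L_{\mathcal G}(W)$ be the restriction of $L_{\mathcal G}$ to the points with support in $W$. Let $L^r_{\mathcal G}(W)$ be the subspace on which $\Delta_T\ell=0$ on $A$ for all $T\subseteq A\subseteq W$ with $|T|>r$.

Let $(C,H)$ be a block with scope $Z$, let $J\subseteq Z$ have size at most $r$, and let $z\in\{1,\dots,k\}^J$. On each set, the following function is either zero or the indicator of $x_J=z$. Hence, after restriction,
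$$\sum_{y:\,y_J=z}\chi_{(C,H,y)}\in L^r_{\mathcal G}(W). \tag{3}$$

**Lemma 7.4.** If conditions (i) and (ii) of theorem 3.1 hold, then $L^r_{\mathcal G}(\mathcal V_i)=L^r_{\mathcal G'}(\mathcal V_i)$ for each $i$. Consequently, if $r\ge2$ and the graphs are $r$-equivalent, then $L^r_{\mathcal G}(W)=L^r_{\mathcal G'}(W)$ for every $W\subseteq\mathcal V_i$.

*Proof.* Let $\ell\in L^r_{\mathcal G'}(\mathcal V_i)$. We check the conditions of lemma 7.3 for $\mathcal G$, with $\mathcal A$ the family of all subsets of $\mathcal V_i$. The equations (a) are the same for both graphs by (i).

Suppose $T$ does not interact in $U_i$ in $\mathcal G$. If $|T|>r$, then $\Delta_T\ell=0$ on $U_i$ by definition. If $|T|\le r$, then by (ii) $T$ does not interact in $U_i$ in $\mathcal G'$ either, and again $\Delta_T\ell=0$. So (b) holds, and $\ell\in L^r_{\mathcal G}(\mathcal V_i)$. The reverse inclusion follows by symmetry.

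For the last statement, apply the first with $W$ as the only variable set. □

*Proof of theorem 3.1.* The conditions are clearly necessary. Suppose they hold, and let $T$ interact in $A\subseteq\mathcal V_i$ in $\mathcal G$, with $|T|\le r$. Use a block of $A$ whose scope contains $T$, and take $J=T$ in (3). The resulting function has $\Delta_T\neq0$ on $A$. By lemma 7.4 it lies in $L_{\mathcal G'}(\mathcal V_i)$, so $T$ interacts in $A$ in $\mathcal G'$. Symmetry gives $r$-equivalence. Without selection nodes, $U_i=U_i'=\varnothing$ and (ii) is vacuous. □

We turn to the test. Its guarantee must hold on every state space, so we cannot use lemma 7.2.

*Proof of theorem 4.1.* If $T$ does not interact in $A$, each factor in (1) omits some variable of $T$. Its products over the two parity classes are then equal, so $e_Q=o_Q$.

Suppose $T$ lies in the scope $Z$ of a block $(C,H)$ of $A$. Since $e_Q-o_Q$ is a rational function of $\theta$, it suffices to find a cube for which it is not identically zero.

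Name one state of each node 1, using the selected value for selection nodes. Let $\nu_u$ give that state probability $\delta<1/2$ and spread the rest evenly. Put
$$\psi_u=\mathbf 1[X_u=1]-\delta,\qquad g_u=\prod_{w\in\mathbf{Fa}(u)}\psi_w .$$
Give each $u\in C$ the table $\nu_u(x_u)(1+c_ug_u)$, where $|c_u|<1$, and give every other node the table $\nu_u$. These are valid positive tables because $\psi_u$ has mean zero under $\nu_u$. Then
$$P(X_A=x,\mathbf S=1)=\prod_{v\in A\cup\mathbf S}\nu_v(x_v)\cdot E\prod_{u\in C}(1+c_ug_u),$$
where the expectation is over independent $X_h\sim\nu_h$ for $h\in H$.

Differentiate the logarithm once in each $c_u$ at $c=0$. The result is the joint cumulant of the $g_u$. It equals
$$\kappa_0\prod_{v\in Z\cup\mathbf S}\psi_v(x_v)^{n_v}, \tag{4}$$
where $n_v$ counts the $u\in C$ with $v\in\mathbf{Fa}(u)$, and $\kappa_0$ is the joint cumulant of the products $\prod_{h\in\mathbf{Fa}(u)\cap H}\psi_h$.

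We claim $\kappa_0>0$ for small $\delta$. If $H=\varnothing$, then $C$ is a single node and $\kappa_0=1$. Otherwise every product is nonempty, and we use the formula of Leonov and Shiryaev [1959]. It expresses $\kappa_0$ as a sum over those partitions of the pairs $\{(u,h):u\in C,\ h\in\mathbf{Fa}(u)\cap H\}$ whose parts connect all of $C$. Each summand is the product, over the parts, of the joint cumulants of the corresponding $\psi_h$.

A part has cumulant zero if it is a singleton or involves two different nodes $h$. Any other part gives a cumulant of order at least two of a Bernoulli($\delta$) variable, which is $\delta+O(\delta^2)>0$. So all summands are nonnegative. The partition that groups the pairs by $h$ connects $C$, since $C$ is a block. It has no singleton, since each $h$ lies in its own family and in that of a child. This proves the claim.

Choose a cube that uses state 1 and one other state for each $v\in T$. The alternating sum of (4) over it is a nonzero multiple of $\prod_{v\in T}\big((1-\delta)^{n_v}-(-\delta)^{n_v}\big)$. This is nonzero because $n_v\ge1$ and $\delta<1/2$. Hence $\log e_Q-\log o_Q$ is not identically zero. □

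*Proof of theorem 5.1.* The scores are independent and lie in $[-1,1]$. If $T$ does not interact in $A$, their means are zero. By Hoeffding's inequality the error probability is at most $\exp(-K^{1/2}/2)$.

If $T$ interacts in $A$, then (2) is positive for almost every $\theta$, by theorem 4.1. The mean scores of the finitely many types are therefore all at least some $\eta>0$. Once $K^{-1/4}\le\eta/2$, the error probability is at most $\exp(-K\eta^2/8)$. A union bound over the finitely many tests finishes the proof. □

For theorem 5.2 we need the counting fact that produces the powers of two. It is the support bound behind the neighborliness of marginal polytopes [Kahle, 2010].

**Lemma 7.5.** Let $g$ be a nonzero real function on a finite product set, and suppose all its marginal sums on at most $r$ coordinates vanish. Then $g$ is nonzero at $2^{r+1}$ or more points.

*Proof.* The total sum is zero, so $g$ is nonzero at two or more points. This settles $r=0$. For $r\ge1$, choose a coordinate in which two such points differ. The two corresponding slices of $g$ are nonzero, and their marginal sums on at most $r-1$ coordinates vanish. Apply induction to both. □

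A monomial of degree $m$ in the indeterminates $p(x)$ corresponds to a multiset $\alpha$ of $m$ points of $\Omega$. Its *multidegree* $d$ records, for each $v$ and each marked state $j$, the number $d(v,j)$ of points with $x_v=j$. Put $\langle\ell,\alpha\rangle=\sum_{x\in\alpha}\ell(x)$. At $p=e^\ell$ the monomial has the value $e^{\langle\ell,\alpha\rangle}$.

The next lemma is the step that rules out separation by inequalities.

**Lemma 7.6.** Let $r=\lfloor\log_2m\rfloor$. Let $F$ be a homogeneous polynomial of degree $m$ whose monomials all have multidegree $d$, and let $W=\{v:d(v,\cdot)\neq0\}$. Put $M=L^r_{\mathcal G}(W)$ if $m\ge4$, and $M=\{0\}$ if $m\le3$. If $F(e^\ell)\ge0$ on $L_{\mathcal G}(W)$ and $F(e^\ell)=0$ on $M$, then $F(e^\ell)=0$ on $L_{\mathcal G}(W)$.

*Proof.* All multisets below have $m$ points and multidegree $d$. Let $n_\alpha(b)=\langle\chi_b,\alpha\rangle$, and write $\alpha\sim\beta$ if $n_\alpha=n_\beta$. Such multisets define the same linear functional on $L_{\mathcal G}$.

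*Claim.* For each $\alpha$ there is $\ell_\alpha\in L_{\mathcal G}$ such that $\langle\ell_\alpha,\beta\rangle<\langle\ell_\alpha,\alpha\rangle$ whenever $\beta\not\sim\alpha$ and $\beta$ agrees with $\alpha$ as a functional on $M$.

Suppose first that $m\ge4$. Take
$$\ell_\alpha=-\sum_{b:\,n_\alpha(b)=0}\chi_b .$$
Then $\langle\ell_\alpha,\beta\rangle\le0=\langle\ell_\alpha,\alpha\rangle$, and equality forces $n_\beta(b)=0$ whenever $n_\alpha(b)=0$. Assume equality, fix a block $(C,H)$, and put
$$g(y)=n_\beta(C,H,y)-n_\alpha(C,H,y).$$
This function can be nonzero only where $n_\alpha(C,H,y)>0$, hence at no more than $m<2^{r+1}$ points. Its marginal sums on at most $r$ coordinates vanish, by (3) and agreement on $M$. Lemma 7.5 gives $g=0$. Thus $\beta\sim\alpha$.

Now suppose that $m\le3$. Choose $x^0\in\Omega$ so that each $x^0_v$ is a most frequent value of coordinate $v$, counting $\circ$ as a value. The frequencies depend only on $d$ and $m$. Any other value of that coordinate appears at most once. By lemma 7.1(iii), $n_\beta(b)\in\{0,1\}$ for every $\beta$ and every $b$ that does not occur in $x^0$. Take
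$$\ell_\alpha=\sum_{b:\,\chi_b(x^0)=0}(2n_\alpha(b)-1)\chi_b .$$
Then $\langle\ell_\alpha,\beta\rangle\le\langle\ell_\alpha,\alpha\rangle$, with equality only if $n_\beta(b)=n_\alpha(b)$ for all these $b$.

Assume equality, let $b=(C,H,y)$ occur in $x^0$, and choose $u\in C\setminus H$. Consider the labelled blocks $(C',H',y')$ with $u\in C'\setminus H'$ and, if $u$ is observed, $y'_u=y_u$. Their indicators sum to $\mathbf 1[x_u=y_u]$ if $u$ is observed, and to $1$ if $u\in\mathbf S$. Their total count is therefore the same for $\alpha$ and $\beta$. Among them only $b$ occurs in $x^0$, so $n_\beta(b)=n_\alpha(b)$. Again $\beta\sim\alpha$, and the claim is proved.

Collect the terms of $F$ by $\sim$ and discard the classes whose total coefficient is zero. This gives $F(e^\ell)=\sum_\alpha c_\alpha e^{\langle\ell,\alpha\rangle}$ on $L_{\mathcal G}(W)$, with inequivalent $\alpha$ and $c_\alpha\neq0$. Suppose the sum is nonempty.

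Choose $\ell_0\in M$, outside finitely many proper subspaces, so that any two of these $\alpha$ that agree at $\ell_0$ agree on $M$. Let $I$ be the set of those for which $\langle\ell_0,\alpha\rangle$ attains its maximum $\tau$. Then
$$\Phi(\ell)=\sum_{\alpha\in I}c_\alpha e^{\langle\ell,\alpha\rangle}=\lim_{t\to\infty}e^{-t\tau}F(e^{\ell+t\ell_0})$$
is nonnegative on $L_{\mathcal G}(W)$, and $\Phi(0)=0$. For $\alpha\in I$, the claim shows that the term for $\alpha$ dominates $\Phi(t\ell_\alpha)$ as $t\to\infty$. So $c_\alpha>0$ for every $\alpha\in I$, contradicting $\Phi(0)=0$. □

We now connect these polynomials to data. The *pattern* of a dataset gives, for each recorded variable, the partition of the rows by equality of values. Let $\pi(\theta)$ list the probabilities, given $\theta$, of all patterns of all $n$ types. Its dimension does not depend on the state spaces. Let $\mathcal K_{\mathcal G}$ be the convex hull of $\bigcup_{N\ge2}\pi(\Theta_N(\mathcal G))$.

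Any finite-state network on $\mathcal G$ with $P(\mathbf S=1)>0$ can be padded with unused states and approximated by positive tables. Its pattern vector therefore lies in the closure of $\pi(\Theta_N(\mathcal G))$ for all large $N$.

**Lemma 7.7.** Fix $k$. There is a linear map $f\mapsto F$, independent of the graph, from linear functionals of pattern vectors to homogeneous polynomials of degree $m$ in the $p(x)$, such that:

(i) in each monomial, all points have support in one set $\mathcal V_i$;

(ii) if $\theta\in\Theta_k(\mathcal G)$ has profile $p$, with all observed states marked, then $F(p)=f(\pi(\theta))$;

(iii) if $f\ge0$ on $\mathcal K_{\mathcal G}$, then $F(p)\ge0$ for the profile of every marked model of $\mathcal G$.

*Proof.* In a marked model, define the *coarse pattern* by grouping two distinct rows for a variable only when they show the same marked state. The unmarked states play the role of the diffuse part in the representation of Kingman [1978].

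Merge the unmarked states of each variable. By inclusion-exclusion, the probability of each merged cell on $\mathcal V_i$ is a fixed linear combination of the $p(x)$ with support in $\mathcal V_i$, including $p(\circ)=1$. Each coarse pattern probability is thus a fixed homogeneous polynomial of degree $m$. Let $F$ be $f$ applied to these polynomials. Properties (i) and (ii) are immediate.

For (iii), split every unmarked observed state into $R$ equally likely copies, which all children treat alike. The pattern of the new network differs from the coarse pattern with probability at most $m^2|\mathcal V|/R$. Letting $R\to\infty$ places the coarse pattern vector in the closure of $\mathcal K_{\mathcal G}$. □

**Lemma 7.8.** If $\mathcal G_1,\dots,\mathcal G_s$ are $\lfloor\log_2m\rfloor$-equivalent, the relative interiors of the sets $\mathcal K_{\mathcal G_j}$ have a common point.

*Proof.* Suppose not. Then the relative interior of $\prod_j\mathcal K_{\mathcal G_j}$ misses the diagonal subspace. If a nonempty relatively open convex set misses a subspace, some linear functional vanishes on the subspace and is positive on the set [Rockafellar, 1970, Theorem 11.2]. So there are linear functionals $f_j$ with $\sum_jf_j=0$ and $\sum_jf_j(z_j)>0$ whenever each $z_j$ is in the relative interior of $\mathcal K_{\mathcal G_j}$.

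The infima of the $f_j$ on the sets $\mathcal K_{\mathcal G_j}$ have a nonnegative sum. Constants are linear functionals of pattern vectors, because the probabilities for one type sum to one. After subtracting constants with sum zero, we may therefore assume that $f_j\ge0$ on $\mathcal K_{\mathcal G_j}$ for all $j$. Moreover, $f_{j_0}(\pi(\theta))>0$ for some $j_0$, some $k$ and some $\theta\in\Theta_k(\mathcal G_{j_0})$.

Apply lemma 7.7 with this $k$, obtaining polynomials $F_j$ with $\sum_jF_j=0$. Split them by multidegree as $F_j=\sum_dF_{j,d}$, so that $\sum_jF_{j,d}=0$ for every $d$. By lemmas 7.7(ii) and 7.1(i), some $F_{j,d}(e^\ell)$ is not identically zero on $L_{\mathcal G_j}$.

Choose positive weights $\omega(v,j)$ that give different multidegrees different total weights $\omega\cdot d$. Let $d$ have the least weight among the multidegrees for which some $F_{j,d}(e^\ell)$ is not identically zero on $L_{\mathcal G_j}$.

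Fix any $j$ and any $\ell\in L_{\mathcal G_j}$, and take $p_\varepsilon$ from lemma 7.2. The components of $F_j$ of smaller weight vanish exactly at $p_\varepsilon$, because $\log p_\varepsilon\in L_{\mathcal G_j}$. Those of larger weight are $o(\varepsilon^{\omega\cdot d})$. By lemma 7.7(iii),
$$0\le\varepsilon^{-\omega\cdot d}F_j(p_\varepsilon)\longrightarrow e^{-m\ell(\circ)}F_{j,d}(e^\ell).$$
Hence
$$F_{j,d}(e^\ell)\ge0\quad\text{for all } j \text{ and all }\ell\in L_{\mathcal G_j}. \tag{5}$$

By lemma 7.7(i), the set $W$ of variables appearing in $d$ lies in one $\mathcal V_i$. The space $M$ of lemma 7.6 is the same for all $j$. This follows from lemma 7.4 when $m\ge4$ and is trivial when $m\le3$. On $M$, the functions $F_{j,d}(e^\ell)$ are nonnegative and sum to zero, so all of them vanish. By lemma 7.6, each vanishes on all of $L_{\mathcal G_j}$. This contradicts the choice of $d$. □

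The last ingredient is a standard fact about exponential families, which turns relative interior points into populations.

**Lemma 7.9.** Let $\phi$ be a bounded vector-valued rational function, defined everywhere on $\Theta=\Theta(\mathcal G)$. The means of $\phi$ under populations are exactly the points in the relative interior of the convex hull of $\phi(\Theta)$. Each is attained by a density proportional to $\exp\langle\eta,\phi(\theta)\rangle$ for some $\eta$.

*Proof.* Let $z$ be in the relative interior, and let $\eta$ range over the linear space parallel to the affine hull. For $\eta\ne0$, the function $\langle\eta,\phi-z\rangle$ is positive on a nonempty open subset of $\Theta$. The convex function $\eta\mapsto\int\exp\langle\eta,\phi(\theta)-z\rangle\,d\theta$ thus tends to infinity along every ray, and has a minimizer. Its gradient vanishes there, which says that the corresponding density has mean $z$.

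Conversely, any mean lies in the closed convex hull. If it lay on the relative boundary, a supporting hyperplane would give a nonzero rational function of $\theta$ that vanishes on a set of positive measure. This is impossible. □

*Proof of theorem 5.2.* Let $z$ be a common point from lemma 7.8. For each $j$, choose a polytope with vertices in $\mathcal K_{\mathcal G_j}$, of the same dimension as that set, with $z$ in its relative interior. Each vertex is a finite convex combination of pattern vectors. For all large $N$, the polytope therefore lies in the closed convex hull of $\pi(\Theta_N(\mathcal G_j))$, and $z$ is in the relative interior of that hull.

By lemma 7.9 there is a population $\mu^j$ on $\Theta_N(\mathcal G_j)$, with density proportional to $\exp\langle\eta_j,\pi(\theta)\rangle$, under which $\pi$ has mean $z$. This density is bounded above and away from zero.

Permuting the states of an observed variable preserves both Lebesgue measure on $\Theta_N(\mathcal G_j)$ and the vector $\pi$. It therefore preserves $\mu^j$ and $\Lambda_i(\mathcal G_j,\mu^j)$. Any two datasets with the same pattern are related by such permutations. So $\Lambda_i(\mathcal G_j,\mu^j)$ is uniform given the pattern, and is determined by $z$ and $N$. In particular, it does not depend on $j$. □

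*Proof of corollary 5.1.* By theorem 5.1, the dataset laws determine the $r$-equivalence class, and any function of that class can be estimated consistently. By theorem 5.2, any two graphs in one class can produce identically distributed data, so no feature on which they differ is identifiable. □

It remains to prove the two refinements.

*Proof of theorem 5.3.* For (i) and (ii), fix a type $i$ and put $\phi(\theta)=(P_\theta|_{\mathcal V_i})^{\otimes m}$. Let $\mathcal R$ and $\mathcal R'$ be the convex hulls of $\phi(\Theta_N(\mathcal G))$ and $\phi(\Theta_N(\mathcal G'))$. By lemma 7.9, their relative interiors are the sets of possible dataset laws of type $i$.

(i) The tables of $\mathcal G'$ can ignore the added edges, so $\mathcal R\subseteq\mathcal R'$. By theorem 5.2, the relative interiors share a point $z$ for large $N$. If $z_1$ is any other point in the relative interior of $\mathcal R$, the segment from $z$ through $z_1$ can be extended within $\mathcal R\subseteq\mathcal R'$. Hence $z_1$ is in the relative interior of $\mathcal R'$.

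(ii) Since $\lfloor\log_2(2m)\rfloor=r+1$, theorem 5.2 gives positive populations $\mu$ and $\mu'$ with equal laws for datasets of size $2m$. For a linear functional $g$, the quantity $g(\phi(\theta))^2$ is the conditional mean of a statistic of $2m$ rows, formed by multiplying statistics of the two halves. It therefore has the same mean under $\mu$ and $\mu'$. So $g$ vanishes on $\mathcal R$ if and only if it vanishes on $\mathcal R'$. Both sets consist of probability vectors, so they have the same affine hull.

The common law of $m$ rows lies in the relative interior of $\mathcal R'$. Any population close enough to $\mu$ gives a nearby point of that affine hull, which is again in the relative interior of $\mathcal R'$. This holds for each of the $n$ types, and also with the graphs exchanged.

(iii) After exchanging the graphs if necessary, some $T$ with $|T|\le r+1$ interacts in some $A\subseteq\mathcal V_i$ in $\mathcal G$ but not in $\mathcal G'$. Take the cube $Q$ from theorem 4.1. The difference $e_Q-o_Q$ is the conditional mean of a statistic of $2^{|T|-1}\le m$ rows, and it is identically zero for $\mathcal G'$. Every matched tuple for $\mathcal G$ thus satisfies $\int(e_Q-o_Q)\,d\mu_i=0$. This condition is closed. It has empty interior, since it fails after mixing $\mu_i$ with any small amount of a population on which $e_Q-o_Q$ has a fixed nonzero sign. □

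*Proof of theorem 5.4.* Define the pattern of a unit by comparing, for each variable, all rows of all its datasets that record that variable. The proof of lemma 7.7 now gives polynomials of degree $mn$ with properties (ii) and (iii). They involve only points with support in the family $\mathcal A$ of all subsets of the sets $\mathcal V_i$.

The proof of lemma 7.8 is unchanged up to (5). There are no selection nodes, so lemma 7.3 applies to $\mathcal A$ with $U=\varnothing$. It shows that the restriction of $L_{\mathcal G_j}$ to these points is defined by the equations (a) alone. These depend only on the IOD class, so the restriction is the same for all $j$.

On this common space the functions $F_{j,d}(e^\ell)$ are nonnegative and sum to zero. They all vanish, contradicting the choice of $d$. The relative interiors therefore have a common point, and the proof of theorem 5.2 supplies the required populations. □
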